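# Inferring a Tree from Partial Walks with Three Colors: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a finite set of strings, the tree inference from partial walks asks for a smallest undirected edge-colored tree in which every string can be read along a partial walk. Maruyama and Miyano proved that its decision version is NP-complete, even with three colors. We give a short, self-contained proof by one reduction from vertex cover. A node of the input graph is represented by the length of an alternating string, and the analysis is a direct count of edges. The same reduction shows that the minimization problem is MAXSNP-hard with three colors.

## 1. Introduction

A partial walk in an undirected edge-colored graph moves from node to node and may use an edge repeatedly. It is a walk if it uses every edge, and its trace is the string of colors it meets. Aslam and Rivest [2] introduced the problem of recovering a smallest graph of bounded degree from the trace of a walk, and solved it in polynomial time for linear chains and cycles. Raghavan [9] improved the running time to $O(n\log n)$ and proved NP-completeness for every degree bound of at least 3. Narisada, Hendrian, Yoshinaka and Shinohara [7] later obtained linear time for chains and cycles.

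Maruyama and Miyano [5] studied trees of unbounded degree. They showed that a smallest tree for one walk can be found in linear time, whereas the problem for a set of partial walks is NP-complete even with three colors. The latter theorem is their main hardness result and is our subject. The number three is optimal unless P = NP, since they also solve the two-color case in linear time. For a single walk, a degree bound on the tree already causes NP-completeness [4].

The proof in [5], the only one we know, has two stages. The first reduces vertex cover to the problem over an alphabet that grows with the graph. It folds a solution until adjacent edges have different colors, and then classifies the small folded solutions up to isomorphism. The second stage reaches three colors with three binary block codes and an additional family of strings. The verification of that stage is left to the reader.

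We keep the basic idea of their reduction. Each edge of the graph gives a string that can be laid across a fixed center in either direction. Further strings force all nodes to appear on one side, so that the other side pays for a vertex cover. What we change is that a node is identified by its *distance from the center*. Three colors then suffice from the start, and every string has the same form

$$\#\,\cdots 1010\,\#\,0101\cdots\,\#.$$

Edges at different distances are automatically different, so the lower bound is a count that applies to the given tree as it stands. No coding, folding or classification is needed, and the only result we quote in this proof is the NP-completeness of vertex cover.

Each node of the cover costs exactly one edge, and the rest of the tree has linear size. This yields MAXSNP-hardness with three colors, where the argument in [5] uses the growing alphabet. We do not treat the results of [5] on linear chains.

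Section 2 fixes the terminology. Section 3 records a brief proof of the single-walk theorem, which is not used afterwards. Section 4 contains the NP-completeness proof, and Section 5 deals with approximation.

## 2. Preliminaries

Colors are the symbols of a finite alphabet $\Sigma$. We write $x^R$ for the reversal of a string $x$, and $\varepsilon$ for the empty string. A string is *reduced* if no two consecutive symbols are equal.

Trees are finite and undirected, and each edge has a color. A *partial walk* is a sequence of nodes in which consecutive nodes are adjacent. Its *trace* lists the colors of the edges traversed, in order. A tree *realizes* a string $x$ if some partial walk in it has trace $x$, and it realizes a set of strings if it realizes each member. A tree that realizes $x$ also realizes $x^R$.

Let $\#$ be a distinguished color. The *blocks* of a tree are the connected components that remain when all $\#$-edges are deleted.

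**Fact 1.** The following hold in every tree.

1. A partial walk with a reduced trace is the simple path between its ends.
2. A $\#$-edge joins two different blocks, and at most one edge joins any two given blocks.

Indeed, a partial walk with a reduced trace never immediately retraces an edge, so a repeated node would give a cycle. A failure of the second statement would also give a cycle.

## 3. Inferring a tree from a walk

The algorithm in this section is that of [5]. The tree it builds is the analogue, for self-inverse letters, of Munn's word tree [6]. We claim no novelty here.

**Theorem 1** ([5])**.** Given a string $x$ of length $n$, a smallest tree having a walk with trace $x$ can be found in $O(n)$ time on a RAM, with colors coded as table indices.

*Proof.* For a reduced string $r$ and a color $c$, let $r\circ c$ be $r$ without its last symbol if that symbol is $c$, and let it be $rc$ otherwise. Then $r\circ c$ is reduced and $(r\circ c)\circ c=r$. Define $\rho(\varepsilon)=\varepsilon$ and $\rho(yc)=\rho(y)\circ c$.

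Joining each $r$ to $r\circ c$ by an edge of color $c$ gives the trie of all reduced strings. Reading $x$ from $\varepsilon$ in this trie traverses a finite subtree $M$, which has a walk with trace $x$. Its nodes are the strings $\rho(y)$ for the prefixes $y$ of $x$.

Let $T$ be any tree with a walk of trace $x$, starting at $s$. Let $\lambda(v)$ be the trace of the simple path from $s$ to $v$. If an edge $\{u,v\}$ has color $c$, then one of $\lambda(u),\lambda(v)$ is the other followed by $c$. Hence $\rho(\lambda(v))=\rho(\lambda(u))\circ c$. By induction, after reading $y$ the walk is at a node $v$ with $\rho(\lambda(v))=\rho(y)$. Thus $T$ has at least as many nodes, and therefore as many edges, as $M$.

To build $M$, keep a table of neighbors indexed by node and color. For each symbol of $x$, follow the edge of that color from the current node, first creating it with a new endpoint if it is absent. Each step takes constant time. If the alphabet is not fixed, the table can be initialized lazily [1, Exercise 2.12]. □

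## 4. Inferring a tree from partial walks

**Definition.** The decision version of the *tree inference from partial walks* is the following problem.

**Instance:** A finite set $S\subseteq\Sigma^*$ and a positive integer $K$.

**Question:** Does some tree with at most $K$ edges realize $S$?

**Theorem 2** ([5])**.** The tree inference from partial walks is NP-complete, and it remains so for the alphabet $\{0,1,\#\}$.

*Proof.* If $K$ is at least the total length of the strings, a path labeled by their concatenation is a solution. Otherwise a solution, together with one partial walk for each string, is a certificate of polynomial size. So the problem is in NP.

We reduce from the NP-complete vertex cover problem [3]: given a graph $G=(V,E)$ with $n\ge1$ nodes and an integer $k\le n$, decide whether some set of at most $k$ nodes meets every edge. Number the nodes so that

$$V=\{2n+1,\dots,3n\}.$$

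Let $p_i$ be the prefix of $0101\cdots$ of length $i$, and put

$$x(i,j)=\#\,p_i^R\,\#\,p_j\,\#\qquad(i,j\ge1).$$

These strings are reduced, and $x(i,j)^R=x(j,i)$. The instance is

$$S=\{x(i,5n)\mid i\in V\}\ \cup\ \{x(i,j)\mid \{i,j\}\in E,\ i<j\},\qquad K=9n+2+k.$$

It can be written down in polynomial time. Since $K\le10n+2$, the two claims below show that $G$ has a vertex cover of size at most $k$ exactly when a tree with at most $K$ edges realizes $S$.

**Claim 1.** If $C$ is a vertex cover of $G$, then a tree with $9n+2+|C|$ edges realizes $S$.

*Proof.* Take disjoint paths $a_0,\dots,a_{3n}$ and $b_0,\dots,b_{5n}$ with traces $p_{3n}$ and $p_{5n}$, and join $a_0$ to $b_0$ by a $\#$-edge. Attach a pendant $\#$-edge to $a_i$ for each $i\in V$, and to $b_j$ for each $j\in C\cup\{5n\}$ (Fig. 1). This tree has $8n+1+n+|C|+1$ edges. It realizes $x(i,j)$ and $x(j,i)$ whenever $i\in V$ and $j\in C\cup\{5n\}$, and these strings include all of $S$. □

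```
  o          o                                   o            o
  |#         |#                                  |#           |#
a(3n) ... a(2n+1) ...... a(0) --#-- b(0) ...... b(j) ...... b(5n)
```

*Figure 1: The tree of Claim 1. Pendant edges occur at all $i\in V$ on the left, and at all $j\in C\cup\{5n\}$ on the right.*

**Claim 2.** If a tree $T$ with $t\le10n+2$ edges realizes $S$, then $G$ has a vertex cover of size at most $t-9n-2$.

*Proof.* By Fact 1, every string of $S$ is read along a simple path. Fix such a path $P$ for $x(3n,5n)$. Let $e=\{a,b\}$ be its middle $\#$-edge, where $a$ lies in the block $A$ containing the part $p_{3n}^R$, and $b$ lies in the block $B$ containing the part $p_{5n}$. The path $P$ has $8n+3$ edges, so fewer than $2n$ edges of $T$ lie outside it. Therefore:

- every block other than $A$ and $B$ has fewer than $2n$ edges;
- the block $A$ has fewer than $5n$ edges.

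Let $I$ be the set of integers $i\ge1$ such that some node of $A$ at distance $i$ from $a$ is incident with a $\#$-edge. Define $J$ in the same way from $B$ and $b$.

Consider a path for any $x(i,j)\in S$. Since $i,j>2n$, its middle $\#$-edge joins two blocks that each have more than $2n$ edges. These blocks must be $A$ and $B$, so the edge is $e$ by Fact 1. The first and last edges of the path now show that

$$(i\in I\text{ and }j\in J)\quad\text{or}\quad(j\in I\text{ and }i\in J).$$

We have $5n\notin I$, because $A$ has fewer than $5n$ edges. Hence the strings $x(i,5n)$ give $V\subseteq I$ and $5n\in J$. The other strings show that $C=J\cap V$ is a vertex cover of $G$.

Finally, choose a witnessing $\#$-edge for each member of $I$ and for each member of $J$. None of them is $e$, since the distances are positive. They are pairwise distinct, since a $\#$-edge has at most one end in each block and only $e$ meets both $A$ and $B$. Counting these edges, the edge $e$, and the $8n$ edges of $P$ colored $0$ or $1$, we obtain

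$$t\ \ge\ |I|+|J|+1+8n\ \ge\ n+(|C|+1)+1+8n\ =\ 9n+2+|C|.\qquad\square$$

This completes the proof of Theorem 2. □

The trees of Claim 1 are caterpillars of maximum degree 3, while Claim 2 holds for all trees. So the three-color problem remains NP-hard when solutions are restricted to any class of trees that contains these caterpillars.

## 5. Approximability

Let $opt(S)$ be the least number of edges in a tree realizing $S$, and let $\tau(G)$ be the least size of a vertex cover of $G$. Since $\tau(G)\le n$, Claims 1 and 2 give

$$opt(S)=9n+2+\tau(G).\tag{1}$$

An *L-reduction* [8] maps instances forward and solutions back in polynomial time. It may increase the optimum by at most a constant factor $\alpha$, and the error of the recovered solution must be at most a constant $\beta$ times the error of the given one.

**Theorem 3.** Minimizing the number of edges in the tree inference from partial walks is MAXSNP-hard for the alphabet $\{0,1,\#\}$.

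*Proof.* Minimum vertex cover is MAXSNP-hard on graphs of maximum degree 4 [8], and we start from this problem, as in [5]. We may assume that $G$ is nonempty and has no isolated nodes. Every node then belongs to, or is adjacent to, any given cover, so $n\le5\tau(G)$. By (1), $opt(S)\le48\,\tau(G)$.

Suppose that a tree with $t$ edges realizes $S$. If $t\le10n+2$, return the cover $C$ from Claim 2. This takes polynomial time, since $P$ can be found by testing all pairs of nodes. Otherwise return $C=V$. In both cases $|C|\le t-9n-2$, and (1) gives

$$|C|-\tau(G)\le t-opt(S).$$

Thus we have an L-reduction with $\alpha=48$ and $\beta=1$. □
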